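\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Privacy at Vanishing Cost in Large Hybrid ARQ Uplinks\\
with Honest-but-Curious Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a block fading uplink in which $n$ nodes transmit one at a time
and keep their messages private from one another. The nodes have
estimates of their uplink gains and hybrid ARQ feedback, but know only
the distribution of their outgoing cross gains. They follow the protocol,
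their messages are independent and uniform, and neither block length nor
delay is restricted. Take symmetric Rayleigh fading, a fixed average
power per node, and estimates for which a larger value indicates a
stochastically larger gain. The sum capacity without privacy then grows
as $\log n$, while no scheme whose nodes ignore what they overhear has a
private sum rate above $\log\log n+O(1)$. We prove that, with keys drawn
from overheard traffic, the entire message of each node can be hidden
from each other node at a loss of only $O(\log n\log\log n/n)$ in sum
rate. More generally, suppose that any $s$ messages must be jointly
hidden from any $t$ other nodes that collude. For $t=o(\log n)$, the sum
capacity at equal rates is $(1+o(1))\min\{\log n,\,n\kappa_n(t)/s\}$,
where $\kappa_n(t)$ is an explicit wiretap rate. For $t/\log n\to\infty$,
it is $o(\log n)$. The converses allow arbitrary cooperation among the
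nodes, including the eavesdroppers.
\end{abstract}

\section{Introduction}
\label{intro}

Information theoretic secrecy turns the advantage of a receiver over an
eavesdropper into privacy that needs no computational
assumption~\cite{Wyner,Csiszar}. Fading supplies such an advantage even
when the eavesdropper is stronger on average, if the transmitter can
adapt its rate to the main channel~\cite{Gopala}. Secure hybrid ARQ
(HARQ) protocols were developed for transmitters that learn the channel
only after using it~\cite{Tang,Tomasin,LeTreust}. On a single-antenna
Rayleigh link, however, the private rate stays bounded as the power
grows, so privacy takes up almost all of the capacity.

Koksal, Ercetin and Sarikaya~\cite{Koksal} brought this problem to
network control. In their uplink, one node transmits at a time, and every
node treats the others as eavesdroppers. They studied the scheduler that
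maximizes the private sum rate when each node encodes its own messages.
In~\cite{Sarikaya}, the same authors treated noisy channel estimates,
power control and HARQ with incremental redundancy. They maximized a
utility of private and open rates under a privacy outage constraint,
tightened by Markov's inequality. Both papers optimize the control of a
given kind of code. Behind them lies a more basic question: how much
throughput must this network give up for privacy, when every protocol is
allowed?

We show that a large network needs to give up almost none. We assume that
the nodes follow the protocol, that messages are independent and uniform,
and that blocks and sessions may be arbitrarily long. In the symmetric
Rayleigh network of Section~\ref{prob_form}, which has a fixed average
power per node and ordered estimates, the sum capacity without privacy is
$(1+o(1))\log n$. Nodes that ignore what they overhear, as
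in~\cite{Koksal,Sarikaya}, cannot exceed a private sum rate of
$\log\log n+O(1)$. Our scheme makes all traffic private and comes within
an additive $o(1)$ of the sum capacity. We also find how far this effect
extends. We determine the capacity to first order when any $s$ messages
must be jointly hidden from any $t=o(\log n)$ colluders, for every $s$.
When $t/\log n\to\infty$, only a vanishing fraction of the throughput
survives. For asymmetric Rayleigh networks of any size, with mean gains
in a fixed range and power budgets bounded below, the relative loss is at
most a constant times the largest rate of a single node.

The reason is that an internal eavesdropper is also a user. Whatever node
$j$ overhears and node $i$ misses is a secret that $j$ shares with the
base station. A node transmits for a fraction $1/n$ of the time but
listens for all the rest, so it collects key faster than it spends it.

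Several ingredients are known. Keys have been extracted from ARQ
exchanges and ordinary traffic~\cite{Abdallah,Xiao}, and key generation
followed by encryption is optimal on erasure channels with
feedback~\cite{Czap}. Closest to our use of overhearing is the work of
Safaka et al.~\cite{Safaka}, in which many nodes create pairwise secrets
from the same broadcast packets. It is also known that messages can
protect one another at no cost in rate~\cite{Bhattad,Cohen,Shah}. Those
schemes hide each piece of a user's traffic behind its other pieces. Here
the whole traffic of a node must be hidden at once, and
Theorem~\ref{thm:main}(d) shows that no such local encoding suffices. Our
retransmission rule is a variant of backtrack
retransmission~\cite{Popovski}.

Two difficulties must be overcome. First, the keys of all nodes come from
the same blocks, and these blocks carry ciphertext. We need the keys of a
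large group to be jointly uniform, up to nearly the whole rate that a
coalition misses. Second, the usual wiretap converse correlates the noise
of the eavesdropper with that of the receiver. This is not legitimate
when the eavesdroppers transmit, because their noise then affects later
inputs. We use Talagrand's inequality~\cite{Talagrand} to compare a
coalition that transmits little with a silent one. Transportation
inequalities were used for interference channel converses
in~\cite{Polyanskiy}.

Section~\ref{sys_mod} sets up the model, and Section~\ref{prob_form}
defines the capacities. Section~\ref{control} presents the scheme and its
optimality. Section~\ref{numerical} evaluates it in networks of moderate
size, and Section~\ref{conclusion} lists what remains open. The longer
proofs are in the appendices.

\section{System Model}
\label{sys_mod}

\noindent{\bf Network Model:} As in~\cite{Sarikaya}, there are $n\ge2$
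nodes and a base station. A session has $L$ blocks of $N$ complex channel
uses. In block $k$, a single node $J(k)$ sends $X(k)\in\mathbb{C}^N$ and
the others listen. Node $j$ has a private message $W_j$ of rate $x_j^p$
and an open message of rate $x_j^o$, each covering the whole session. All
messages are independent and uniform. Logarithms are natural,
$[u]^+=\max(u,0)$, and $\log^+u=[\log u]^+$.

\noindent{\bf Channel Model:} When node $j$ transmits, the base station
receives $\sqrt{h_j(k)}X(k)$ and node $i\neq j$ receives
$\sqrt{h_{ji}(k)}X(k)$, each in independent $\CN(0,I)$ noise. The gains
are almost surely positive and have finite means. Estimates
$\hat h_j(k)$ of the main gains are public at the start of the block. The
pairs $(h_j,\hat h_j)$ and the cross gains $h_{ji}$ are mutually
independent, and i.i.d.\ over blocks. Each receiver knows the gain with
which it receives. After a block, the base station publicly announces
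$h_{J(k)}(k)$, which amounts to the mutual information feedback
of~\cite{Sarikaya}. It sends nothing that depends on its received signal.

\noindent{\bf Coding:} There is public randomness, but no shared secret.
The choice of $J(k)$ may be any function of the public randomness, the
estimates up to block $k$ and the earlier announcements. The signal
$X(k)$ may depend on these, and on the transmitter's messages, its local
randomness and everything it has received. Relaying and interaction among
nodes are therefore allowed. Node $j$ has the power constraint
\begin{equation}
\frac1{NL}\sum_{k=1}^L\E{\ind{J(k)=j}\,\|X(k)\|^2}\le\alpha_j .
\end{equation}
Nodes are honest but curious: they follow the protocol, and may pool what
they know afterwards.

\section{Problem Formulation}
\label{prob_form}

Let $\Gamma$ comprise the public randomness and all estimates and gains.
The view $V_T$ of a set $T$ of nodes consists of $\Gamma$ and the
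messages, local randomness and received signals of its members. For a set
$S$ disjoint from $T$, write $W_S=(W_j)_{j\in S}$. We say that $S$ is
\emph{hidden from} $T$ to within $\epsilon$ if
\begin{equation}
\label{privacy}
d_{\rm TV}\big(P_{W_S,V_T},\,P_{W_S}\times P_{V_T}\big)\le\epsilon .
\end{equation}
Let $\ell_S$ be the length of $W_S$ in nats. By maximal coupling and
Fano's inequality, \eqref{privacy} implies
\begin{equation}
\label{leak}
I(W_S;V_T)\le\epsilon\,\ell_S+\log2 .
\end{equation}
Rates are \emph{achievable}, with given pairs $(S,T)$ hidden, if for
every $\epsilon>0$ some protocol with $NL\ge1/\epsilon$ falls short of
them by at most $\epsilon$, has error probability at most $\epsilon$ at
the base station, and hides each pair to within $\epsilon$. Thus no
privacy outage is tolerated in the limit.

In the \emph{symmetric Rayleigh network}, $\alpha_j=\alpha$, the main
gains are exponential with mean $\mu$, and the cross gains are
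exponential with mean $1$. The pairs $(h_j,\hat h_j)$ are identically
distributed. The estimates are \emph{ordered}: the law of $h_j$ given
$\hat h_j=u$ is stochastically nondecreasing in $u$. This covers perfect
estimates, uninformative estimates, and estimates with independent
additive Gaussian error.

For this network, let $C_n$ be the sum capacity without privacy. For
$s,t\ge1$ with $s+t\le n$, our problem is to find
\begin{align}
C_n(s,t)=\sup\quad & nx\\
\text{subject to}\quad & x_1^p=\dots=x_n^p=x\text{ is achievable, with}
\nonumber\\
&\text{every set of $s$ nodes hidden from every disjoint set of $t$
nodes.}\nonumber
\end{align}
By \eqref{leak}, the case $s=t=1$ gives the privacy required
in~\cite{Koksal,Sarikaya}. A larger $s$ keeps a message hidden even if
the coalition learns $s-1$ further private messages. The case $s=n-t$
hides all private messages outside the coalition jointly.

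Let $H$ be the main gain of the node with the largest estimate, with ties
broken uniformly at random. Let $G_t$ be a sum of $t$ independent unit
exponentials, independent of $H$. The answer will be expressed through
\begin{equation}
\kappa_n(t)=\E{\log^+(H/G_t)} .
\end{equation}
This is the high-power secrecy capacity of one link with main gain $H$,
known in advance, and eavesdropper gain $G_t$~\cite{Gopala}. If $h$ is
exponential with mean $m$ and independent of $G_t$, then
\begin{equation}
\label{series}
\E{\log^+\frac{h}{G_t}}
=\int_0^\infty e^{-u/m}\sum_{i\ge t}\frac{e^{-u}u^i}{i!}\,\frac{du}{u}
=\sum_{i\ge t}\frac1i\Big(\frac{m}{1+m}\Big)^i .
\end{equation}
In particular, $\kappa_n(1)=\log(1+\mu)$ when the estimates are
uninformative.

\section{Control with Overheard Keys}
\label{control}

We describe the scheme for the general model of Section~\ref{sys_mod}.
Fix a power $Q>0$ and a gain level $\theta>0$. In each block, a
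\emph{policy} uses the current estimates and fresh public randomness to
choose a node $J$, a power $P$, and a block type, \emph{plain} or
\emph{layered}. We require $P>Q$ in layered blocks, and
$\E{\ind{J=j}P}\le\alpha_j$. Let $\cI_j^0$ and $\cI_j^1$ indicate that
node $j$ is given a plain block and a layered block, respectively. Put
\begin{equation}
\Rl(\gamma)=\log(1+Q\gamma),\qquad
\Ru(\gamma)=\log\frac{1+P\gamma}{1+Q\gamma},\qquad
\tau=\min(h_J,\theta).
\end{equation}

\noindent{\bf Control Algorithm:} Blocks are grouped into frames. Each
node $j$ takes the following steps in frame $m$. The exact lengths are
given in Appendix~\ref{app:ach}.
\begin{enumerate}
\item[\bf(1)] {\bf Encryption:} The node adds its key from frame $m-2$,
modulo two, to its next piece of private data. It appends open data and
random filler bits to form its \emph{frame string}.

\item[\bf(2)] {\bf Transmission:} One codeword, spread over the node's
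plain blocks, carries the first part of the string. One \emph{upper}
codeword of power $P-Q$, spread over its layered blocks, carries the
second part. Its rate is low enough for everyone to decode it. In each
layered block, the node adds a separate \emph{lower} codeword of power
$Q$, which carries the next $N\Rl(\theta)$ nats of the rest of the
string.

\item[\bf(3)] {\bf Retransmission:} When the main gain of a layered block
is announced, the node splits the content of the lower codeword into a
\emph{head} of about $N\Rl(\tau)$ nats and a \emph{tail}. The tail is
sent again in the upper codeword of frame $m+1$. Given the tail, every
receiver whose gain was at least $\tau$ can decode the head. The base
station is always such a receiver.

\item[\bf(4)] {\bf Key extraction:} The node \emph{holds} a layered block
if it transmitted in that block or received with gain at least $\tau$. It
lists the blocks it holds in its upper codeword of frame $m+1$. Its key
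for frame $m$ is a public hash function, specific to the node and the
frame, of the heads of these blocks. The base station computes the same
key.
\end{enumerate}

Nobody needs to know how much has leaked in any block. The performance is
described by the one-block averages
\begin{align}
a_j&=\E{\cI_j^0\log(1+Ph_j)},&
b_j&=\min\Big\{\E{\cI_j^1\Ru(h_j)},\
\min_{i\ne j}\E{\cI_j^1\Ru(h_{ji})}\Big\},\label{ab}\\
d_j&=\E{\cI_j^1\Rl(\tau)},&
e_j&=\E{\cI_j^1\big(\Rl(\theta)-\Rl(\tau)\big)}.\label{de}
\end{align}
These are the rates of the plain codeword, the upper codeword, the heads
and the tails. For $J\notin T$, let $g_T=\sum_{i\in T}h_{Ji}$ be the
combined gain of $T$. The rate of the heads that $S$ holds and $T$ misses
is
\begin{equation}
\label{f}
f_T(S)=\sum_{j\notin T}
\E{\cI_j^1\,\ind{\text{some node of $S$ holds the block}}\,
\big[\Rl(\tau)-\Rl(g_T)\big]^+}.
\end{equation}

\begin{theorem}
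\label{thm:ach}
Suppose that $e_j<b_j$ and $x_j^p+x_j^o<a_j+b_j+d_j$ for every $j$. Then
these rates are achievable with $S$ hidden from $T$ simultaneously for
all disjoint pairs $(S,T)$ such that
\begin{equation}
\label{hall}
\sum_{j\in S'}x_j^p<f_T(S')\qquad
\text{for every nonempty }S'\subseteq S .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

For $s=t=1$, condition \eqref{hall} limits each private rate separately
and places no limit on their sum. This has the following consequence.

\begin{corollary}
\label{cor}
Let all gains be exponential with means in $[m_0,m_1]\subset(0,\infty)$,
and let $\alpha_j\ge\alpha_0>0$. There is a constant
$c=c(m_0,m_1,\alpha_0)$ with the following property for all $n\ge2$. If a
policy without privacy gives the rates
$r_j=\E{\ind{J=j}\log(1+Ph_j)}$, then the private rates
\[
x_j^p=\frac{r_j}{1+c\max_ir_i}
\]
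are achievable, with each node hidden from each other node.
\end{corollary}
\begin{IEEEproof}
With probability $1-\eta$, use a plain block under the given policy.
Otherwise give a layered block to a uniformly chosen node, with
$P=\alpha_0$ and $Q=\alpha_0/2$. The power constraints hold, and
$a_j=(1-\eta)r_j$. Choose $\theta$ so that $\Rl(\theta)<\E{\Ru(\gamma)}$
for an exponential $\gamma$ of mean $m_0$. Then $e_j<b_j$. A layered
block has $J\ne i$ with probability at least $1/2$, so
\[
f_{\{i\}}(\{j\})\ge\frac\eta2\,e^{-2\theta/m_0}
\big(1-e^{-\theta/(2m_1)}\big)\big(\Rl(\theta)-\Rl(\theta/2)\big)
=:\frac\eta c .
\]
We may assume $r=\max_ir_i>0$. Take $\eta=cr/(1+cr)$. Then
$(1-\eta)r_j\le\eta/c$, and Theorem~\ref{thm:ach} applies to rates
arbitrarily close to $(1-\eta)r_j$.
\end{IEEEproof}

Any part of these rates may be used for open traffic instead. Consider
nonnegative concave utilities of the private and open rates, and let
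$(r_j)$ be the total rates of the best such policy when privacy is
ignored. By concavity, imposing privacy retains at least a fraction
$1/(1+c\max_ir_i)$ of its utility.

\subsection*{Optimality of the Control Algorithm}

The next lemma applies to every protocol of Section~\ref{sys_mod}. Its
last term accounts for the help that a coalition can give by
transmitting.

\begin{lemma}
\label{lem:conv}
In the symmetric Rayleigh network, for every $\delta>0$,
\begin{equation}
\label{conv}
\frac sn\,C_n(s,t)\le\E{\log^+\frac{(1+\delta)H}{G_t}}
+\Big(1+\frac1\delta\Big)\frac{t\lambda_n}{n},
\end{equation}
where $\lambda_n=\log(1+n\alpha)+\log(1+n+n\mu)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Theorem~\ref{thm:ach} and Lemma~\ref{lem:conv} together give the main
result.

\begin{theorem}
\label{thm:main}
Consider the symmetric Rayleigh network with ordered estimates, with
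$\alpha,\mu>0$ fixed and $n\to\infty$. Then $C_n=\log n+O(\log\log n)$,
and the following hold.
\begin{enumerate}
\item[(a)] For fixed $s$ and $t$,
\[
0\le C_n-C_n(s,t)=O\Big(\frac{\log n\,\log\log n}{n}\Big).
\]
\item[(b)] If $t=o(\log n)$, then, uniformly in $1\le s\le n-t$,
\[
C_n(s,t)=(1+o(1))\min\Big\{\log n,\ \frac{n\,\kappa_n(t)}{s}\Big\}.
\]
\item[(c)] If $t/\log n\to\infty$, then
$C_n(s,t)=O\big((\log n)^2/t\big)=o(C_n)$, uniformly in $s$.
\item[(d)] Suppose that no node's signal depends on the signals it has
received, and that each node is hidden from each other node. Then all
achievable rates satisfy
$\sum_jx_j^p\le\kappa_n(1)\le\log\log n+O(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Part (b) says that the wiretap rate $\kappa_n(t)$ limits the total rate
of each group that is to be hidden, and that all groups can meet this
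limit at once. For fixed $t$, groups of order $n/\log n$ nodes can
therefore be hidden jointly at a fraction $1-o(1)$ of the sum capacity.

\section{Numerical Results}
\label{numerical}

We evaluate the bounds for $\mu=1$ and uninformative estimates, so that
the base station is statistically no better placed than an eavesdropper.
Rates are in nats per channel use. The first inequality of
Theorem~\ref{thm:main}(d) holds for all $n$ and $\alpha$. Nodes that
ignore what they overhear thus have a private sum rate of at most
$\log2\approx0.693$.

Let $n=40$ and $\alpha=5$. Schedule uniformly, and make every block
layered, with $P=200$, $Q=20$ and $\theta=3$. With
$\psi(z)=\int_0^\infty e^{-u}(u+z)^{-1}du$, we obtain
\begin{gather*}
nb_j=\psi(0.005)-\psi(0.05)\approx2.155,\qquad
nd_j=\int_0^3\frac{e^{-u}\,du}{u+0.05}\approx2.582,\\
ne_j=\log61-nd_j\approx1.529,\qquad
f_{\{i\}}(\{j\})\ge\frac{39}{40}\int_0^3
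\frac{e^{-2u}(1-e^{-u})}{2(u+0.05)}\,du>0.15 .
\end{gather*}
Since $b_j+d_j<0.12$, Theorem~\ref{thm:ach} makes all of the traffic
private, and $C_{40}(1,1)>4.73$. The bound \eqref{sumcap} below gives
$C_{40}<4.78$. Privacy thus costs about one percent of the sum capacity,
against at least $85$ percent without the use of overheard signals.

At high power, the gain begins with three nodes. Use the same schedule,
and let $\alpha\to\infty$ and then $Q,\theta\to\infty$. For independent
unit exponentials $h$ and $g$, Theorem~\ref{thm:ach} and \eqref{series}
give
\[
\liminf_{\alpha\to\infty}C_n(1,1)\ge
\E{\log^+\frac hg}+(n-2)\,\E{e^{-h}\log^+\frac hg}
=\log2+\frac{n-2}{2}\log\frac32 .
\]
This is about $1.10$ for $n=4$ and $2.32$ for $n=10$.

\section{Conclusion}
\label{conclusion}

In a large symmetric Rayleigh uplink with honest-but-curious nodes and
independent uniform messages, privacy between nodes has a vanishing cost
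in throughput. HARQ feedback and the distribution of the cross gains are
enough to achieve this. We found the first-order capacity for every size
of protected group and for coalitions of size $o(\log n)$, and showed
that coalitions much larger than $\log n$ leave only a vanishing fraction
of the throughput. The capacity for $t=\Theta(\log n)$ remains open. So
do the cost of a delay constraint and the case of nodes that depart from
the protocol.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

We use a form of the distributed leftover hash
lemma~\cite{Wullschleger,Yassaee}, and include its proof.

\begin{lemma}
\label{lem:hash}
Let $B_k$, $k\in\cK$, be finitely many independent finite-valued
variables with laws $\pi_k$. Suppose that, with probability at least
$1-\eta$, $\pi_k(B_k)\le e^{-w_k}$ for all $k$. For $j\in S$, let
$\cK_j\subseteq\cK$, and let $\phi_j$ be an independent, uniformly random
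function into a set of size $e^{\ell_j}$. On average over the functions,
the total variation distance of $(\phi_j(B_{\cK_j}))_{j\in S}$ from
uniform is at most
\begin{equation}
\label{hash}
\eta+\frac12\Bigg(\sum_{\emptyset\ne S'\subseteq S}
\exp\Big(\sum_{j\in S'}\ell_j
-\sum_{k\in\bigcup_{j\in S'}\cK_j}w_k\Big)\Bigg)^{1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Delete from each $\pi_k$ the values of mass above $e^{-w_k}$. The product
$\pi'$ of what remains has mass $p\ge1-\eta$. Let $\nu$ be its image
under the hash functions, and let $D=\exp(\sum_{j\in S}\ell_j)$. For two
inputs $b,b'$, put $S'=\{j:b_{\cK_j}=b'_{\cK_j}\}$. Their hashes coincide
with probability $D^{-1}\exp(\sum_{j\in S'}\ell_j)$. Hence
\[
\mathbb{E}\sum_y\Big(\nu(y)-\frac pD\Big)^2
=\frac1D\sum_{b,b'}\pi'(b)\pi'(b')
\Big(e^{\sum_{j\in S'}\ell_j}-1\Big).
\]
Pairs with $S'=\emptyset$ contribute nothing. Pairs with a given $S'$
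agree on $\bigcup_{j\in S'}\cK_j$, so their total mass is at most the
product of $e^{-w_k}$ over this union. The Cauchy--Schwarz inequality
gives the second term of \eqref{hash}. The deleted mass adds at most
$\eta$.
\end{IEEEproof}

\noindent{\bf Parameters:} Choose $\delta>0$ so that $b_j-e_j>4\delta$
and $x_j^p+x_j^o\le a_j+b_j+d_j-6\delta$ for all $j$. Require also that
each of the finitely many inequalities \eqref{hall} that holds does so
with margin $5\delta$. There are $M$ frames of $K$ blocks. Messages are
sent in frames $3,\dots,M-1$, at the stated rates. The other frames have
only filler in their strings, which costs a factor $(M-3)/M$. We choose
$M$ large, then $K$ large, then $N$ large. Lengths are in nats. Rounding
them to whole bits changes $O(K)$ bits per frame and is ignored.

The three parts of a frame string of node $j$ have lengths
\[
NK[a_j-\delta]^+,\qquad NK(b_j-e_j-4\delta),\qquad NK\Rl(\theta).
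\]
The upper codeword carries the second part and a field of length
$NK(e_j+3\delta)$. The field contains the tails and the $K$-bit list from
the previous frame, padded or truncated to fit. A head has length
$N[\Rl(\tau)-\delta]^+$.

All codebooks have i.i.d.\ $\CN(0,1)$ entries drawn from the public
randomness. They are independent for each node and frame, and for each
block in the lower layer. Plain and upper codewords have $K$ segments,
and segment $k$ is used if the node is given block $k$ with the matching
type. Signals are scaled to their assigned powers, so the power
constraints hold. The hash functions are independent and uniformly
random, with outputs of length $NKx_j^p$.

\noindent{\bf An ideal system:} Suppose that each node computes its key
from the true heads of the blocks it holds. The real system coincides
with this ideal one unless a decoding error occurs in the ideal one. It
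is therefore enough to analyze the latter.

Condition on $\Gamma$, all noises, and the strings of the frames before
$m$. The keys used in frame $m$ are then fixed, while its data and filler
are uniform. So the frame strings are mutually independent, uniform, and
independent of $\Gamma$ and the noises. We may thus generate the strings
first, and define each piece of private data as its ciphertext plus its
key.

\noindent{\bf Reliability:} Call a frame typical if the empirical version
of each expectation in \eqref{ab}--\eqref{de}, of each $d_j+e_j$, and of
each $f_T(S)$ differs from its mean by less than $\delta$. All $M$ frames
are typical with probability tending to one as $K\to\infty$. Fix such
gains and policy decisions.

In each frame, node $j$ transmits at least the first
$NK(a_j+b_j+d_j-6\delta)$ nats of its string, which include all its data.
Its tails have total length at most $NK(e_j+2\delta)$, so they fit in the
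field with the list when $N$ is large.

We use the coding theorem for parallel Gaussian channels (see,
e.g.,~\cite{Caire}). An i.i.d.\ Gaussian codebook of size $e^{NR}$, used
over finitely many blocks of length $N$ with signal-to-noise ratios
$\sigma_k$, has vanishing average error probability as $N\to\infty$ if
$R<\sum_k\log(1+\sigma_k)$. This covers the plain codewords. Averaged
over their codebooks, the lower codewords are independent Gaussian noise
of power $Q$. So every receiver decodes every upper codeword, whose
content has length $NK(b_j-\delta)$, and subtracts it. Given a tail, at
most $\exp(N[\Rl(\tau)-\delta]^+)$ lower codewords remain. Every receiver
with gain at least $\tau$ then decodes the head. Dominated convergence
over the gains completes the proof of reliability.

\noindent{\bf Privacy of one frame's keys:} Fix $(S,T)$ satisfying
\eqref{hall}. In frame $m$, let $\cK$ be the set of layered blocks with
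$J\notin T$ and $g_T<\tau$, and let $B_k$ be the head of block $k$. Let
$E^m$ consist of
\begin{itemize}
\item the gains, estimates and public randomness of the frame;
\item all bits of all strings of the frame, except the heads $B_k$,
$k\in\cK$;
\item the receiver noises of $T$ in the blocks outside $\cK$;
\item the signals received by $T$ in the blocks of $\cK$, with the upper
codeword removed.
\end{itemize}
The view $V_T$ is a function of $(E^1,\dots,E^M)$. Indeed, these
determine all plain and upper codewords, and all lower codewords outside
$\cK$. No member of $T$ holds a block of $\cK$, so they also determine
the keys of $T$, and hence its messages.

Given $E^m$, the heads $B_k$, $k\in\cK$, are independent. Their posterior
laws $\pi_k$ do not involve the hash functions. In block $k$, maximal
ratio combining gives $T$ the sufficient statistic
$Z=\sqrt{g_T}\,U+\xi$, where $U$ is the lower codeword and
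$\xi\sim\CN(0,I)$. Put
\[
w_k=N\big[\Rl(\tau)-\Rl(g_T)-3\delta\big]^+ .
\]
We claim that $\pi_k(B_k)\le e^{-w_k}$ with probability tending to one as
$N\to\infty$. This is trivial if $w_k=0$. Otherwise, let $q$ be the
$\CN(0,(1+Qg_T)I)$ density, and let $\bar p$ be the density of $Z$ given
the codebook and the tail. By Bayes' rule,
\[
\pi_k(B_k)=e^{-N(\Rl(\tau)-\delta)}\cdot\frac{p(Z\mid U)}{q(Z)}
\cdot\frac{q(Z)}{\bar p(Z)} .
\]
The second factor is at most $e^{N(\Rl(g_T)+\delta)}$ with probability
tending to one, by the law of large numbers. The third has mean one, so
it exceeds $e^{N\delta}$ with probability at most $e^{-N\delta}$. This
proves the claim.

In a typical frame, the sum of $w_k$ over the blocks of $\cK$ held by
some node of $S'$ is at least $NK(f_T(S')-4\delta)$. Apply
Lemma~\ref{lem:hash}, conditionally on all of $E^m$ except the hash
functions. Each term of the sum in \eqref{hash} is at most
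$e^{-NK\delta}$. Let $\Psi_S^m$ be the keys of $S$ from frame $m$. It
follows that $(\Psi_S^m,E^m)$ is within total variation $\epsilon'$ of a
pair formed by $E^m$ and an independent uniform string. Here $\epsilon'$
is arbitrarily small when $K$ and then $N$ are large.

\noindent{\bf Privacy of the session:} The triples formed by the strings
of frame $m$, $E^m$ and $\Psi_S^m$ are independent over $m$. The private
data $W_S^{m+2}$ of frame $m+2$ are the sum of $\Psi_S^m$ and part of the
strings of frame $m+2$. We replace $W_S^3,W_S^4,\dots$ in turn by
independent uniform strings.

Suppose that the pieces before $W_S^{m+2}$ have been replaced. Frame $m$
then enters $(W_S,E^1,\dots,E^M)$ only through $(\Psi_S^m,E^m)$.
Replacing $\Psi_S^m$ by an independent uniform string changes the joint
law by at most $\epsilon'$, and makes $W_S^{m+2}$ uniform and independent
of everything else. After all replacements, $W_S$ is independent of
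$(E^1,\dots,E^M)$, whose law has not changed. So \eqref{privacy} holds in
the ideal system with $\epsilon=M\epsilon'$. Returning to the real system
adds at most twice the probability of a decoding error.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:conv}}
\label{app:conv}

We begin with three facts. First, the scheduler sees only the current
estimates and variables independent of the current block. Since the
estimates are ordered,
\begin{equation}
\label{order}
h_{J(k)}(k)\ \text{is stochastically no larger than}\ H
\end{equation}
under every protocol. In particular, $H$ dominates $h_1$. The cross gains
of block $k$ are independent of $J(k)$ and its main gain.

Second, let $Y$ be the signals received by the base station. If the error
probability is at most $\epsilon$ and $S$ is hidden from $T$ to within
$\epsilon$, then Fano's inequality and \eqref{leak} give
\begin{equation}
\label{fano}
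(1-2\epsilon)\ell_S\le
I(W_S;Y\mid\Gamma)-I(W_S;V_T\mid\Gamma)+2\log2 .
\end{equation}

Third, we use the standard converse for parallel Gaussian wiretap
channels (see~\cite[Appendix~A]{Gopala}). Let $Y_k$ and $Z_k$ observe
inputs $X_k\in\mathbb{C}^N$ with fixed gains $h_k$ and $g_k$. Suppose
that the noise sequence of each receiver is $\CN(0,I)$ and independent of
$W$ and all the inputs. Then
\begin{equation}
\label{wiretap}
I\big(W;(Y_k)_k\big)-I\big(W;(Z_k)_k\big)\le N\sum_k\log^+(h_k/g_k).
\end{equation}
Indeed, one may couple the noises so that each block is physically
degraded. The left side is then at most $\sum_kI(X_k;Y_k\mid Z_k)$. For
an input of power $p$, the $k$th term is at most
$N[\log(1+ph_k)-\log(1+pg_k)]^+$.

\noindent{\bf A coalition that transmits little:} Fix a protocol. Let
$P_k=\E{\|X(k)\|^2\mid\Gamma}/N$, and let $\Lambda_k$ be the sum of the
gains from $J(k)$ to all receivers, including the base station. Put
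\[
\beta_j=\frac1L\sum_k\E{\ind{J(k)=j}\log(1+P_k\Lambda_k)} .
\]
The average of $\E{P_k}$ is at most $n\alpha$, and
$\E{\Lambda_k}\le n+n\mu$. Since
$1+P_k\Lambda_k\le(1+P_k)(1+\Lambda_k)$, Jensen's inequality gives
$\sum_j\beta_j\le\lambda_n$. Let $T$ consist of $t$ nodes with the
smallest $\beta_j$, and let $S$ be any $s$ other nodes. Let $\cO$ be the
set of blocks with $J(k)\notin T$, and put
\[
\Delta=N\sum_{k\notin\cO}\log(1+P_k\Lambda_k),\qquad\text{so that}\qquad
\E{\Delta}\le NL\,t\lambda_n/n .
\]

Until the last step, we condition on $\Gamma$, which fixes the schedule.
For $k\in\cO$, the coalition can compute $Z_k=\sqrt{g_k}X(k)+\xi_k$ by
maximal ratio combining, where $g_k=\sum_{i\in T}h_{J(k)i}(k)$. Write
$Z$, $\xi$, $X_\cO$ and $Y_\cO$ for the collections indexed by $\cO$, and
let $A=(W_S,X_\cO)$. Although $\xi\sim\CN(0,I)$, it need not be
independent of $A$.

Let $\omega$ comprise the messages and local randomness of the nodes
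outside $T$, and their receiver noises in $\cO$. For $k\notin\cO$, let
$F_k$ be the signals that these nodes receive. Then $A$ is a function of
$\omega$ and the $F_k$, and $\omega$ is independent of $\xi$. The noise
in $F_k$ is independent of $(X(k),\xi,\omega,F_{<k})$. Hence
\begin{equation}
\label{influence}
I(A;\xi)\le\sum_{k\notin\cO}I(F_k;\xi\mid\omega,F_{<k})
\le\sum_{k\notin\cO}I(X(k);F_k)\le\Delta .
\end{equation}

\noindent{\bf Comparison with a silent eavesdropper:} Talagrand's
inequality~\cite{Talagrand}, in complex normalization, states that any
law $\nu$ can be coupled with $\CN(0,I)$ at mean squared distance at most
the relative entropy $D(\nu\,\|\,\CN(0,I))$. Apply it to the law of $\xi$
given each value of $A$. By \eqref{influence}, this yields
$\tilde\xi\sim\CN(0,I)$, independent of $A$, with
$\mathbb{E}\|\tilde\xi-\xi\|^2\le\Delta$.

Let $\zeta\sim\CN(0,\delta I)$ be independent of everything else, and put
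$\tilde Z=Z+\tilde\xi-\xi+\zeta$. Writing $\mathsf h$ for differential
entropy, we have
\begin{equation}
\label{silent}
I(W_S;\tilde Z)-I(W_S;Z)\le I(W_S;\tilde Z-Z\mid Z)
\le\mathsf h(\tilde\xi-\xi+\zeta)-\mathsf h(\zeta)\le\Delta/\delta .
\end{equation}
The last step uses the Gaussian maximum entropy bound and
$\log(1+u)\le u$.

After scaling, $\tilde Z$ observes $X_\cO$ with gains $g_k/(1+\delta)$,
in noise independent of $A$. The noise of the base station is independent
of the messages and all inputs, because it is never fed back. So
\eqref{wiretap} applies to $Y_\cO$ and $\tilde Z$, and also
$I(W_S;Y)\le I(W_S;Y_\cO)+\Delta$. Together with \eqref{silent} and
$I(W_S;Z)\le I(W_S;V_T)$, these give
\[
I(W_S;Y)-I(W_S;V_T)\le
N\sum_{k\in\cO}\log^+\frac{(1+\delta)h_{J(k)}(k)}{g_k}
+\Big(1+\frac1\delta\Big)\Delta .
\]
Average over $\Gamma$, use \eqref{order} and \eqref{fano}, divide by
$NL$, and let $\epsilon\to0$. This proves \eqref{conv}.
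\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout, $P=n\alpha$. For an exponential $\gamma$ of mean $m$, the
inequality $\log(1+u)\le\sqrt u$ gives
\begin{equation}
\label{small}
\E{\log\Big(1+\frac1{Q\gamma}\Big)}\le\sqrt{\frac{\pi}{Qm}},
\qquad\text{and hence}\qquad
\E{\Ru(\gamma)}\ge\log\frac PQ-\sqrt{\frac{\pi}{Qm}} .
\end{equation}
By stochastic domination, these bounds also hold for $H$ with $m=\mu$,
and for $G_t$ with $m=1$. In both achievability arguments, we schedule
the node with the largest estimate at power $P$. By symmetry, $J$ is then
uniform and independent of its main gain $H$.

\noindent{\bf The sum capacity:} This schedule gives
$C_n\ge\E{\log(1+PH)}$. Conversely, by Fano's inequality, the sum rate is
asymptotically at most the average over $k$ of
$\E{\log(1+P_kh_{J(k)}(k))}$, with $P_k$ as in Appendix~\ref{app:conv}.
By concavity,
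\[
\log(1+P_kh)\le\log(1+Ph)+\frac{(P_k-P)h}{1+Ph}
\le\log(1+Ph)+\frac1{1+Ph}+\frac{P_k}{P}-1 .
\]
The function $\log(1+u)+1/(1+u)$ is increasing. So \eqref{order} and the
power constraints yield
\begin{equation}
\label{sumcap}
0\le C_n-\E{\log(1+PH)}\le\E{\frac1{1+Ph_1}}
=O\Big(\frac{\log n}{n}\Big).
\end{equation}
Since $H$ dominates $h_1$ and
$\E{H}\le\E{\max_jh_j}\le\mu(1+\log n)$, we obtain
$C_n=\log n+O(\log\log n)$.

\noindent{\bf Part (a):} Make each block layered with probability $\eta$,
independently of the estimates, and take $Q=\theta=1$. By \eqref{small},
$nb_j\ge\eta(\log P-O(1))$, while $ne_j\le\eta\log2$. So $e_j<b_j$ for
large $n$, and
\[
n(a_j+b_j+d_j)\ge\E{\log(1+PH)}-O(\eta\log\log n).
\]
Let $n\ge2t$, and fix a member of a nonempty set $S'$. Consider the event
that $J\notin T$, $H\ge1$, $g_T\le1/2$, and this member holds the block.
It shows that $f_T(S')\ge\eta c_t$, where
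\[
c_t=\tfrac12\,e^{-1/\mu}\,e^{-1}\,\Prob{G_t\le\tfrac12}\log\tfrac43>0 .
\]
For large $n$, we have $a_j+b_j+d_j\le C_n/n\le2(\log n)/n$. So
\eqref{hall} holds at every smaller rate if $\eta=3s(\log n)/(c_tn)$.
Theorem~\ref{thm:ach} and \eqref{sumcap} now give (a).

\noindent{\bf Part (b), converse:} Write $\kappa=\kappa_n(t)$. By
\eqref{series} and $t=o(\log n)$,
\begin{equation}
\label{kappalow}
\kappa\ge\frac1t\Big(\frac\mu{1+\mu}\Big)^t=n^{-o(1)} .
\end{equation}
Lemma~\ref{lem:conv} with $\delta=n^{-1/2}$ gives
\[
\frac sn\,C_n(s,t)\le\kappa+O\big(n^{-1/2}\,t\log n\big)=(1+o(1))\kappa .
\]
Also $C_n(s,t)\le C_n=(1+o(1))\log n$.

\noindent{\bf Part (b), achievability:} Make every block layered, with
$Q=\sqrt n$ and $\theta=\frac12\log n$. Here $\tau=\min(H,\theta)$, and
for large $n$,
\begin{align*}
nb_j&\ge\log(P/Q)-O(n^{-1/4}),\\
nd_j&\ge\log Q-\E{\log^+(1/h_1)},\\
ne_j&\le\E{\log(\theta/\tau)}\le\log\theta+\E{\log^+(1/h_1)} .
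\end{align*}
Thus $e_j<b_j$ and $n(b_j+d_j)\ge\log n-O(1)$.

Next we show that $\kappa'=\E{[\Rl(\tau)-\Rl(G_t)]^+}$ is at least
$(1-o(1))\kappa$. By \eqref{small},
\begin{equation}
\label{kprime}
\kappa'\ge\E{\log^+(\tau/G_t)}-O(n^{-1/4})
\ge\kappa-\E{\log^+(H/\theta)}-O(n^{-1/4}).
\end{equation}
Put $v=2\mu\log n=4\mu\theta$. Since
$\log^+(H/v)\le\sum_j[h_j-v]^+/v$, we have
\[
\E{\log^+(H/\theta)}\le\Prob{H>\theta}\log^+(4\mu)+\frac1n .
\]
On the other hand, Jensen's inequality gives
$\kappa\ge\Prob{H>\theta}\log(\theta/t)$. As $\theta/t\to\infty$, it
follows that $\Prob{H>\theta}=o(\kappa)$. With \eqref{kappalow} and
\eqref{kprime}, this proves $\kappa'\ge(1-o(1))\kappa$.

A listening node has gain at least $\theta\ge\tau$ with probability
$n^{-1/2}$. For nodes outside $T$, these events are independent of each
other and of $(H,g_T)$. If $1\le|S'|=r\le s$, the inequality
$(1-p)^r\le1/(1+rp)$ gives
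\[
\frac{f_T(S')}{r}\ge\Big(1-\frac tn\Big)
\frac{1-(1-n^{-1/2})^r}{r}\,\kappa'
\ge\Big(1-\frac tn\Big)\frac{\kappa'}{s+\sqrt n}.
\]
By Theorem~\ref{thm:ach},
\[
C_n(s,t)\ge(1-o(1))\min\Big\{\log n,\ \frac{n\kappa}{s+\sqrt n}\Big\}.
\]
If $s\ge n^{2/3}$, then $s+\sqrt n=(1+o(1))s$. If $s<n^{2/3}$, the second
term is at least $n^{1/3-o(1)}$ by \eqref{kappalow}, so the minimum is
$\log n$. This proves (b).

\noindent{\bf Part (c):} By \eqref{series},
\[
\E{\log^+(2H/G_{t_0})}\le
n\sum_{i\ge t_0}\frac1i\Big(\frac{2\mu}{1+2\mu}\Big)^i .
\]
So there is $t_0=O(\log n)$ for which the left side is at most $1/n$. For
large $n$, $t\ge2t_0$.

A protocol admissible for $C_n(s,t)$ hides each single node from any $t$
or fewer others, to within $\epsilon$. Take disjoint $S$ and $T$ with
$|S|=t-t_0$ and $|T|=t_0$. Each $j\in S$ is hidden from
$(T\cup S)\setminus\{j\}$, whose view contains $V_T$ and the other
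messages of $S$. Replacing the messages of $S$ one at a time by
independent uniform ones shows that $S$ is hidden from $T$ to within
$t\epsilon$. Hence $C_n(s,t)\le C_n(t-t_0,t_0)$. Lemma~\ref{lem:conv}
with $\delta=1$ gives
\[
C_n(s,t)\le\frac{1+2t_0\lambda_n}{t-t_0}
=O\Big(\frac{(\log n)^2}{t}\Big).
\]

\noindent{\bf Part (d):} Given $\Gamma$, the messages and inputs of
different nodes are now independent of each other and of all noises. So
only the blocks of node $j$ contribute to $I(W_j;Y\mid\Gamma)$. Choose
any $i\ne j$. By \eqref{fano} and \eqref{wiretap},
\[
(1-2\epsilon)\ell_{\{j\}}\le
N\sum_k\E{\ind{J(k)=j}\log^+\frac{h_j(k)}{h_{ji}(k)}}+2\log2 .
\]
Sum over $j$, use \eqref{order}, divide by $NL$ and let $\epsilon\to0$.
This gives $\sum_jx_j^p\le\kappa_n(1)$ for all $n$ and $\alpha$. Finally,
\[
\kappa_n(1)\le\log(1+\E{H})+\E{\log^+(1/G_1)}\le\log\log n+O(1).
\]
\hfill$\blacksquare$

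\end{document}
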